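# Pareto Locations from Single Criterion Information: An Exact Lower Bound and the Limits of the Convex Hull Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamacher and Nickel proved that, for the squared Euclidean distance, the Pareto locations of a multicriteria median problem form the convex hull of the single criterion optima. We determine how far this extends to problems in $\mathbb R^n$, $n\ge2$, in which serving a facility at $a$ from $X$ costs $\varphi(X-a)$. Here $\varphi$ is any nonnegative convex function that vanishes exactly at the origin.

Suppose a criterion is to be replaced by real numbers that depend continuously on its weights and determine its Pareto set with every second criterion. We show that exactly $r-1$ numbers are needed, where $r$ is the dimension, modulo constants, of the space spanned by the costs of its facilities. For the Euclidean distance and $M$ facilities this is $M-1$. We deduce that the single criterion optima always determine the Pareto set if and only if $\varphi$ belongs to one of two explicit families built from quadratic and exponential functions. For these families the Pareto set is a convex hull in suitable coordinates.

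For center problems with weights 0 or 1, the norms with the same property are those whose unit ball is a parallelotope. For median problems with $Q$ criteria, the convex hull of the optima approximates the Pareto set in objective value within $\sqrt2$ for the Euclidean norm and within $3-2/Q$ for any norm. Both factors are sharp in the worst case.

**Keywords:** Location Theory, Pareto Sets, Lower Bounds

## 1 Introduction

When several decision makers have to agree on the site of one facility, it is natural to ask each of them for a favourite site. In this paper we study when these answers determine the reasonable compromises, and how much more has to be asked when they do not.

Let $n\ge 2$. A **cost function** is a convex function $\varphi:\mathbb R^n\to\mathbb R$ with $\varphi(0)=0$ and $\varphi(y)>0$ for $y\neq0$. Norms, gauges and their powers with exponent at least 1 are examples. Let $Ex=\{Ex_1,\dots,Ex_M\}$ be a set of distinct existing facilities, and put $d_m(X):=\varphi(X-Ex_m)$. Each weight vector $w\ge0$, $w\ne0$, defines a (median) **criterion on $Ex$**,

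$$f_w(X):=\sum_{m=1}^M w_m d_m(X).\tag{1.1}$$

Given criteria $f^1,\dots,f^Q$, a point $X$ is a **Pareto location** if no $Y$ satisfies $f^q(Y)\le f^q(X)$ for all $q$ with at least one strict inequality. The set of these points is $\mathcal X_{par}=\mathcal X_{par}(f^1,\dots,f^Q)$. The set of minimizers of $f^q$ is $\mathcal X_q^*$, and $X_q^*$ denotes one of its points. For $n=2$ this is the problem $1/P/\bullet/\varphi/Q\text{-}\sum_{par}$ of [Hamacher and Nickel, 1993]. Theorem 4.5 of that paper states that for $\varphi=l_2^2$

$$\mathcal X_{par}=Conv\{X_1^*,\dots,X_Q^*\}.\tag{1.2}$$

Thus two numbers per decision maker suffice, however large $M$ is.

For the Euclidean distance, (1.2) holds if each criterion has a single facility ([Kuhn, 1967]). For two quadratic objectives with proportional Hessians see [Toure et al., 2018]. The descriptions of Pareto sets for other distances in [Rodríguez-Chía and Puerto, 2002] and [Nickel et al., 2005] use the complete objective functions. Closest to our question is [Wegel et al., 2025], where trade-offs are computed from individual optima for Bregman losses, and this is shown to fail for the zero-one loss. That approach rests on the bias-variance identity, which in its two-sided form characterizes Bregman divergences up to a change of variables ([Heskes, 2025]). We know of no earlier characterization that assumes only that the Pareto set is determined.

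We measure information by the dimension of a message space, as in [Mount and Reiter, 1974]. The use of the span of the translates of $\varphi$ comes from the theory of sufficient statistics ([Dynkin, 1951], [Ferguson, 1962], [Mattner, 2000]). There a statistic has to determine the function (1.1) up to a constant. Pareto sets, in contrast, do not change under increasing transformations of a criterion. Our main task is to show that this freedom gives no saving, without any smoothness assumption.

Section 2 relates Pareto sets to level surfaces. In Section 3 we find the exact number of real parameters that a continuous report on a criterion needs (Theorem 3.3). Section 4 lists all cost functions for which the single criterion optima suffice, and extends (1.2) to them (Theorems 4.1 and 4.2). Section 5 answers the same question for center problems with norms. In Section 6 we determine the worst-case error of (1.2) for the Euclidean norm and for general norms.

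## 2 Definitions and Basic Results

We write $|\cdot|$ for the Euclidean norm and put $\mu:=\min_{|y|=1}\varphi(y)>0$. By convexity $\varphi(y)\ge\mu|y|$ for $|y|\ge1$, so every criterion $f$ tends to infinity. For $z>\min f$ the level set $L_\le(z):=\{X:f(X)\le z\}$ is therefore a convex body. Its boundary is the **level surface** $L_=(z):=\{X:f(X)=z\}$. We use this term only for $z>\min f$.

- **Interchangeable criteria.** Two criteria $f,\tilde f$ are *interchangeable* if $\mathcal X_{par}(f,g)=\mathcal X_{par}(\tilde f,g)$ for every criterion $g$, on any finite set of facilities.

- **Reports.** A *report* on $Ex$ is a map $\sigma$ from the weight vectors on $Ex$ to some $\mathbb R^k$. It is *sufficient* if $\sigma(w)=\sigma(\tilde w)$ implies that $f_w$ and $f_{\tilde w}$ are interchangeable. In other words, a planner who knows $\varphi$, $Ex$ and all of the second criterion can find the Pareto set from $\sigma(w)$.

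- **Rank.** Let $V:=\operatorname{span}\{1,d_1,\dots,d_M\}$, and let $[F]$ be the class of $F\in V$ modulo constants. We put $r(Ex):=\dim V-1\le M$ and $r(\varphi):=\sup_{Ex}r(Ex)$.

We use the following standard facts (see [Rockafellar, 1970]). A finite convex function is locally Lipschitz and almost everywhere differentiable. Its subdifferential is nonempty, locally bounded and additive, and has a closed graph. For convex objectives, separation shows that every Pareto location minimizes some convex combination of the objectives. Conversely, such a minimizer is a Pareto location if it is unique or if all coefficients are positive.

**Lemma 2.1.** *Let $f,\tilde f,g$ be finite convex functions with $\mathcal X_{par}(f,g)=\mathcal X_{par}(\tilde f,g)$. Let $0\ne p\in\partial f(X)$, and let $g$ be differentiable at $X$ with $\nabla g(X)=-p$. Then $\rho p\in\partial\tilde f(X)$ for some $\rho\ge0$.*

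**Proof.** The point $X$ minimizes $f+g$, so it lies in both Pareto sets. Hence $0\in\lambda\,\partial\tilde f(X)-(1-\lambda)p$ for some $\lambda\in[0,1]$. Since $p\ne0$, we have $\lambda>0$. □

**Lemma 2.2.** *Let $f,\tilde f$ be criteria and let $L_=(z)$ be a level surface of $f$. Suppose that for a dense set of points $X$ in a neighbourhood of $L_=(z)$ there are linearly dependent vectors $p\in\partial f(X)$ and $\tilde p\in\partial\tilde f(X)$. Then $\tilde f$ is constant on $L_=(z)$.*

**Proof.** Taking limits gives such vectors at every $X\in L_=(z)$. There $p\neq0$, so $\tilde p$ is a multiple of $p$.

Since $n\ge2$, any two boundary points of a convex body are joined by a Lipschitz path $\gamma$ in the boundary. For almost every $t$, both $\gamma$ and $\tilde f\circ\gamma$ are differentiable at $t$. Take $p,\tilde p$ at $\gamma(t)$. The functions

$$\tau\mapsto f(\gamma(\tau))-\langle p,\gamma(\tau)\rangle\quad\text{and}\quad\tau\mapsto\tilde f(\gamma(\tau))-\langle\tilde p,\gamma(\tau)\rangle$$

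are minimal at $\tau=t$. As $f\circ\gamma$ is constant, the first gives $\langle p,\gamma'(t)\rangle=0$. The second then gives $(\tilde f\circ\gamma)'(t)=\langle\tilde p,\gamma'(t)\rangle=0$. So the Lipschitz function $\tilde f\circ\gamma$ is constant. □

**Theorem 2.3.** *For every open ball $B$ there is a finite set $Ex_B$ with the following property. If two criteria satisfy $\mathcal X_{par}(f,g)=\mathcal X_{par}(\tilde f,g)$ for all criteria $g$ on $Ex_B$, then $\tilde f$ is constant on every level surface of $f$ contained in $B$.*

*In particular, if $f$ and $\tilde f$ are interchangeable, then $\tilde f$ is constant on every level surface of $f$.*

**Proof.** Let $\Lambda$ be a Lipschitz constant of $\varphi$ on $\{|y|\le3\}$, and choose $0<\delta\le1$ with $2\Lambda\delta<\mu$. If $|u|=1$, $|y-u|\le\delta$ and $p\in\partial\varphi(y)$, then

$$\langle p,u\rangle\ge\langle p,y\rangle-\Lambda\delta\ge\varphi(y)-\Lambda\delta\ge\mu-2\Lambda\delta>0.\tag{2.1}$$

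Let $Ex_B$ be a finite $\delta$-net of the points at distance at most 1 from $B$. For almost every $X\in B$ all functions $\varphi(\cdot-b)$, $b\in Ex_B$, are differentiable at $X$. Given a unit vector $u$, choose $b$ within $\delta$ of $X-u$. Then $\langle\nabla\varphi(X-b),u\rangle>0$ by (2.1).

These gradients therefore generate $\mathbb R^n$ as a convex cone, and every nonzero vector is $\nabla g(X)$ for some criterion $g$ on $Ex_B$. Now apply Lemma 2.1 and Lemma 2.2. □

The last result of this section is classical ([Anselone and Korevaar, 1964]).

**Lemma 2.4.** *If $r(\varphi)<\infty$, then $\varphi$ is smooth, and the span $W$ of $1$ and all translates of $\varphi$ is closed under differentiation.*

**Proof.** The translations $\tau_yF:=F(\cdot+y)$ act on the finite-dimensional space $W$. Finitely many point evaluations form a basis of its dual, so $y\mapsto\tau_y$ is a continuous homomorphism $\mathbb R^n\to GL(W)$. Such a homomorphism is smooth. Hence $\varphi(y)=(\tau_y\varphi)(0)$ is smooth, and $\partial_uF=\frac{d}{dt}\tau_{tu}F\big|_{t=0}\in W$ for $F\in W$. □

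## 3 A Lower Bound for Median Problems

In this section $Ex$ is fixed and $M\ge2$.

### 3.1 Level Surfaces of Generic Criteria

Level surfaces do not always determine a criterion up to an affine transformation. For $\varphi=l_2^4$ in the plane, put weight $t>0$ at the origin and weight 1 at each of $(\pm1,0)$, $(0,\pm1)$. The resulting criteria $(t+4)|X|^4+16|X|^2+4$ are all interchangeable. We show that such weights are exceptional.

**Lemma 3.1.** *On every level surface of a criterion $f_w$, some $d_m$ is not constant.*

**Proof.** Let $K=L_\le(z)$, and suppose $d_m=z_m$ on $\partial K$. Then $d_m\le z_m$ on $K$. Since $d_m$ is convex with a unique minimizer, it is not constant on $int(K)$. So $d_m<z_m$ at some interior point, and convexity along rays from this point gives $d_m>z_m$ outside $K$. Thus $K-Ex_m=\{\varphi\le z_m\}$.

If this held for $m=1$ and $m=2$, say with $z_1\le z_2$, then $K+(Ex_2-Ex_1)\subseteq K$. This is impossible for a nonempty bounded set. □

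**Lemma 3.2.** *There is an open dense set $U\subseteq\mathbb R^M_{>0}$ such that for $w\in U$ every $F\in V$ which is constant on each level surface of $f_w$ has the form $F=\alpha f_w+\beta$.*

**Proof.** Call $(X,Y)$ a *tie* of $f_w$ if $f_w(X)=f_w(Y)>\min f_w$. A tie defines a linear functional $\Delta$ on $V$ by $\Delta(F):=F(Y)-F(X)$. Let $D(w)$ be the span of the functionals of all ties of $f_w$.

*Step 1: Ties can be continued.* Fix $w>0$ and a minimizer $X^*$ of $f_w$. For $v>0$, $u\ne0$ and $z>f_v(X^*)$, the convex function $\tau\mapsto f_v(X^*+\tau u)-z$ has exactly one positive zero, and it changes sign there. Call the corresponding point $P_v(u,z)$. It depends continuously on $(v,z)$. The zero is a concave function of $z$, so $P_v(u,z)$ is locally Lipschitz in $z$.

If $(X,Y)$ is a tie of $f_w$ and $v$ is near $w$, put $Y(v):=P_v(Y-X^*,f_v(X))$. Then $(X,Y(v))$ is a tie of $f_v$, the point $Y(v)$ is continuous in $v$, and $Y(w)=Y$.

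Consequently $\dim D(w)$ is lower semicontinuous. Let $U$ be the set of those $w>0$ near which $\dim D$ is constant. This set is open. It is dense, since every nonempty open set contains a point where $\dim D$ is largest on that set, and such a point belongs to $U$.

*Step 2: An identity between ties.* Let $w\in U$ and $f=f_w$, and let $F$ be as in the statement. Then $F=h\circ f$ on $\{f>\min f\}$, where $h(z):=F(P_w(u,z))$ for any fixed $u$. The function $h$ is locally Lipschitz, hence almost everywhere differentiable.

Choose ties $(X_j,Y_j)$, $j=1,\dots,J$, whose functionals $\Delta_j$ form a basis of $D(w)$. Moving $X_j$ and $Y_j$ along their rays from $X^*$ to a nearby common level preserves linear independence. So we may assume that $h$ is differentiable at each $z_j:=f(X_j)$.

Now let $z_0>\min f$ be arbitrary. By Lemma 3.1 there is a tie $(X_0,Y_0)$ at level $z_0$ with functional $\Delta_0\ne0$. Write $\Delta_0=\sum_{j=1}^J\alpha_j\Delta_j$.

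Fix $m$, and continue all these ties to ties of $f+td_m$, with functionals $\Delta_j^t$. For small $|t|$ the functionals $\Delta_1^t,\dots,\Delta_J^t$ are independent. Since $w\in U$, they form a basis of $D(w+te_m)$. Hence

$$\Delta_0^t=\sum_{j=1}^J\alpha_j(t)\Delta_j^t,\qquad\text{where }\alpha_j(t)\to\alpha_j\text{ as }t\to0.\tag{3.1}$$

The tie condition says that the value of $f$ at the continued point $Y_j$ is $z_j+\varepsilon_j(t)$, where $\varepsilon_j(t):=-t\,\Delta_j^t(d_m)$. Therefore $\Delta_j^t(F)=h(z_j+\varepsilon_j(t))-h(z_j)$. Applying (3.1) to $F$ and dividing by $-t$, we obtain

$$\lim_{t\to0}\frac{h(z_0+\varepsilon_0(t))-h(z_0)}{-t}=\sum_{j=1}^J\alpha_jh'(z_j)\Delta_j(d_m).\tag{3.2}$$

*Step 3: $h$ is affine.* First take $m$ with $\Delta_0(d_m)\neq0$. The function $\varepsilon_0$ is continuous, and $\varepsilon_0(t)/(-t)\to\Delta_0(d_m)$. By the intermediate value theorem, every small $\varepsilon$ equals $\varepsilon_0(t)$ for some $t=O(|\varepsilon|)$. So (3.2) shows that $h$ is differentiable at $z_0$.

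For every $m$ the left side of (3.2) now equals $h'(z_0)\Delta_0(d_m)$. All our functionals vanish on constants, so

$$\sum_{j=1}^J\alpha_j\big(h'(z_j)-h'(z_0)\big)\Delta_j=0.$$

Some $\alpha_j$ is nonzero, and hence $h'(z_0)\in\{h'(z_1),\dots,h'(z_J)\}$. Thus $h$ is differentiable on all of $(\min f,\infty)$, and $h'$ takes finitely many values. Derivatives have the intermediate value property, so $h'$ is constant. This gives $F=\alpha f+\beta$ outside the set of minimizers of $f$.

On that compact convex set a positive combination of the convex functions $d_m$ is constant, so each $d_m$ is affine there. Hence $F-\alpha f-\beta$ is affine on this set. By continuity it vanishes on the boundary, and so on the whole set. □

### 3.2 The Size of Sufficient Reports

We can now prove the lower bound.

**Theorem 3.3.** *Let $n\ge2$, let $\varphi$ be a cost function, let $M\ge2$, and let $U$ be the open dense set of Lemma 3.2.*

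a) *For $w\in U$ and any weight vector $\tilde w$ on $Ex$, the criteria $f_w$ and $f_{\tilde w}$ are interchangeable if and only if $f_{\tilde w}=\alpha f_w+\beta$ with $\alpha>0$.*

b) *A continuous sufficient report on $Ex$ with values in $\mathbb R^k$ exists if and only if $k\ge r(Ex)-1$.*

**Proof.** a) The "if" part is clear. The converse follows from Theorem 2.3 and Lemma 3.2. We have $\alpha>0$ because both criteria tend to infinity.

b) Put $r=r(Ex)$. No criterion is constant, so $0\notin Conv\{[d_1],\dots,[d_M]\}$. Choose a linear functional $\eta$ that is positive on this polytope. Then $\sigma(w):=[f_w]/\eta([f_w])$ is continuous and takes its values in an affine space of dimension $r-1$. It determines $f_w$ up to a positive factor and an additive constant, so it is sufficient.

Conversely, let $\sigma$ be continuous and sufficient, and fix $w^0\in U$. Choose a subspace $S\subseteq\mathbb R^M$ of dimension $r-1$ such that the linear map $w\mapsto[f_w]$ is injective on $\mathbb Rw^0\oplus S$. If $s,\tilde s\in S$ are small and $\sigma(w^0+s)=\sigma(w^0+\tilde s)$, then a) gives $w^0+\tilde s=\alpha(w^0+s)$. Hence $\alpha=1$ and $s=\tilde s$.

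So $\sigma$ induces a continuous injection of a nonempty open subset of $\mathbb R^{r-1}$ into $\mathbb R^k$. By invariance of domain, $k\ge r-1$. □

The report constructed in b) serves for any number $Q$ of criteria. The bound takes the following values.

- For $l_2$, the function $d_m$ is the only one that is not differentiable at $Ex_m$. So $r(Ex)=M$, and $M-1$ numbers are needed. Only the common scale of the weights can be dropped.
- For $l_1$ the same holds if the facilities have distinct first coordinates, since each $d_m$ then has its own hyperplane of kinks.
- Every norm or gauge has $r(\varphi)=\infty$ by Lemma 2.4. So no bound independent of $Ex$ exists.
- For $l_2^{2k}$ in the plane, $k=1,2,\dots$, use a complex coordinate $\zeta$. The translates of $\zeta^k\bar\zeta^k$ have the same complex span as its derivatives, namely that of $\zeta^i\bar\zeta^j$, $0\le i,j\le k$. So $(k+1)^2-2$ numbers are needed in the worst case. This gives the two numbers of (1.2) for $l_2^2$, and seven for $l_2^4$.

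In the model of Hamacher and Nickel all criteria live on one set of facilities. Call a report on such a set **internally sufficient** if equal reports give equal Pareto sets with every second criterion on the same set. This weaker requirement does not help in the worst case.

**Theorem 3.4.** *Let $n\ge2$ and $M\ge2$.*

a) *For every cost function and every $Ex$ there is a finite set $Ex'\supseteq Ex$ on which every continuous internally sufficient report has at least $r(Ex)-1$ components.*

b) *If $\varphi=l_2$ and $Ex$ lies in no hyperplane, then every continuous internally sufficient report on $Ex$ itself has at least $M-1$ components.*

**Proof.** a) Fix $w^0\in U$ and ties whose functionals form a basis of $D(w^0)$. For $w$ in a small neighbourhood of $w^0$, the continued ties give a basis of $D(w)$, and their level surfaces lie in a fixed open ball $B$. Put $Ex':=Ex\cup Ex_B$, and extend weight vectors by zeros.

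Suppose $w$ and $\tilde w$ lie in this neighbourhood and have the same report. By Theorem 2.3, $f_{\tilde w}$ is annihilated by a basis of $D(w)$. It is therefore constant on every level surface of $f_w$, and $f_{\tilde w}=\alpha f_w+\beta$ by Lemma 3.2. Conclude as in Theorem 3.3 b).

b) Let $w$ and $\tilde w$ have the same report. At $X\in int(Conv(Ex))\setminus Ex$ the vectors $\nabla d_m(X)=(X-Ex_m)/|X-Ex_m|$ generate $\mathbb R^n$ as a convex cone. By Lemma 2.1, $\nabla f_w$ and $\nabla f_{\tilde w}$ are linearly dependent on this open set.

Their $2\times2$ minors are real analytic on the connected set $\mathbb R^n\setminus Ex$, so they vanish on all of it. By Lemma 2.2, $f_{\tilde w}$ is constant on every level surface of $f_w$. Conclude as before, using $r(Ex)=M$. □

The assumption $n\ge2$ is needed. On the line, the Pareto set of two criteria is the intersection of their optimal intervals or, if this is empty, the closed gap between them.

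## 4 Median Problems Determined by the Single Criterion Optima

We introduce two families of cost functions. The $\xi_i$ are linear forms on $\mathbb R^n$ and the $c_i$ are positive numbers.

- **Type I.** For some $0\le k\le n$ and linearly independent $\xi_1,\dots,\xi_n$,
$$\varphi(y)=\sum_{i=1}^k c_i\big(e^{\xi_i(y)}-1-\xi_i(y)\big)+\sum_{i=k+1}^n\xi_i(y)^2.$$
We put $T(X):=\big(e^{-\xi_1(X)},\dots,e^{-\xi_k(X)},\xi_{k+1}(X),\dots,\xi_n(X)\big)$ and $\nu(X):=1$.

- **Type II.** For forms $\xi_0,\dots,\xi_n$ that span the dual space and satisfy $\sum_{i=0}^n c_i\xi_i=0$,
$$\varphi(y)=\sum_{i=0}^n c_i\big(e^{\xi_i(y)}-1\big).$$
We put $T(X):=\big(e^{\xi_0(X)-\xi_i(X)}\big)_{i=1}^n$ and $\nu(X):=e^{-\xi_0(X)}$.

All these functions are strictly convex with $\varphi(0)=0$ and $\nabla\varphi(0)=0$, so they are cost functions. In Type II every linear relation among the $\xi_i$ is a multiple of the given one, and hence the forms $\xi_0-\xi_i$, $i\ge1$, are independent. In both cases $T$ is therefore a homeomorphism of $\mathbb R^n$ onto an open convex set.

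The exponential terms of Type I are known as LINEX losses ([Zellner, 1986]). A planar example of Type II is $e^{y_1}+e^{y_2}+e^{-y_1-y_2}-3$.

### 4.1 Solving Median Problems of Type I and II

**Theorem 4.1.** *Let $\varphi$ be of Type I or II. Then $f_w$ has a unique minimizer $X^*$, given by*

$$T(X^*)=\frac{\sum_m w_m\nu(Ex_m)\,T(Ex_m)}{\sum_m w_m\nu(Ex_m)}.\tag{4.1}$$

*For any number $Q$ of criteria,*

$$\mathcal X_{par}=T^{-1}\big(Conv\{T(X_1^*),\dots,T(X_Q^*)\}\big).\tag{4.2}$$

**Proof.** Criteria are strictly convex, so minimizers are unique. For Type I use the $\xi_i$ as coordinates. Setting the $i$-th partial derivative of $f_w$ to zero gives the $i$-th component of (4.1).

For Type II put $A_i:=\sum_m w_me^{-\xi_i(Ex_m)}$. The derivative of $f_w$ at $X$ is $\sum_i c_iA_ie^{\xi_i(X)}\xi_i$. It vanishes if and only if $A_ie^{\xi_i(X)}$ does not depend on $i$. This says $e^{\xi_0(X)-\xi_i(X)}=A_i/A_0$ for all $i$, which is (4.1).

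By strict convexity, $\mathcal X_{par}$ consists exactly of the minimizers $X_\lambda$ of the convex combinations $\sum_q\lambda_qf^q$. Let $f^q$ have weights $w^q$, and put $N_q:=\sum_m w_m^q\nu(Ex_m)>0$. Then (4.1) gives

$$T(X_\lambda)=\frac{\sum_q\lambda_qN_qT(X_q^*)}{\sum_q\lambda_qN_q}.$$

These points fill the convex hull. □

**Algorithm 4.1.** *Solving $1/P/\bullet/\varphi/Q\text{-}\sum_{par}$ for $\varphi$ of Type I or II*

1. *Compute $T(Ex_m)$ and $\nu(Ex_m)$ for all $m$.*
2. *Compute $T(X_q^*)$ for all $q$ from (4.1).*
3. *Compute the convex hull $P$ of these $Q$ points.*
4. **Output:** $\mathcal X_{par}=T^{-1}(P)$, *represented by the polygon $P$.*

This takes $O(M)$ evaluations of the exponential function and $O(MQ+Q\log Q)$ further operations.

Type II is not covered by the bias-variance identity. Let $t$ be the common value of the numbers $A_ie^{\xi_i(X^*)}$. Substitution gives

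$$f_w(X)=f_w(X^*)+t\,\varphi(X-X^*),\qquad t=\sum_mw_m+\frac{f_w(X^*)}{\sum_ic_i},$$

whereas that identity requires $t=\sum_m w_m$.

### 4.2 There Are No Other Cost Functions

**Theorem 4.2.** *For a cost function $\varphi$ on $\mathbb R^n$, $n\ge2$, the following are equivalent.*

a) *For every finite $Ex$, the Pareto set of two criteria on $Ex$ depends only on $Ex$ and the optimal sets $\mathcal X_1^*$, $\mathcal X_2^*$.*

b) $r(\varphi)\le n+1$.

c) *$\varphi$ is of Type I or Type II.*

The list in c) has appeared in another setting. In logarithmic coordinates it corresponds to the classification of generalized cusps in [Ballas et al., 2020]. We give a direct proof of the algebraic step from b) to c).

**Proof.** Theorem 4.1 shows that c) implies a).

**a) ⟹ b).** Let $Ex$ have $M\ge2$ points, let $w\in U$, and let $X$ minimize $f_w$. Choose $p_m\in\partial d_m(X)$ with $\sum_m w_mp_m=0$. The subspace $S:=\{v\in\mathbb R^M:\sum_m v_mp_m=0\}$ contains $w$ and has codimension at most $n$. For positive $v\in S$,

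$$f_v(Y)-f_v(X)=\sum_m v_m\big(d_m(Y)-d_m(X)-\langle p_m,Y-X\rangle\big).$$

Every bracket is nonnegative. So the optimal set of $f_v$ is the set where all brackets vanish, and this does not depend on $v$.

Given any criterion $g$, apply a) to the union of $Ex$ and the facilities of $g$. This shows that $f_v$ and $f_w$ are interchangeable. By Theorem 3.3 a), $[f_v]$ is a multiple of $[f_w]$. The positive vectors of $S$ span $S$, so the linear map $v\mapsto[f_v]$ has rank 1 on $S$. Its rank $r(Ex)$ on $\mathbb R^M$ is thus at most $n+1$.

**b) ⟹ c).** By Lemma 2.4, $\varphi$ is smooth and all its derivatives lie in a space $W$ of dimension at most $n+2$. We have $\varphi(0)=0$ and $\nabla\varphi(0)=0$.

*Step 1: A system of differential equations.* The functions $1,\partial_1\varphi,\dots,\partial_n\varphi,\varphi$ are linearly independent. Indeed, let $\beta+\partial_v\varphi+\alpha\varphi=0$. Evaluation at 0 gives $\beta=0$. Then $\psi(t):=\varphi(tv)$ solves $\psi'=-\alpha\psi$ with $\psi(0)=0$. So $\varphi(v)=0$, whence $v=0$ and $\alpha=0$.

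These functions are therefore a basis of $W$, and we can write

$$\partial_u\partial_v\varphi=H(u,v)+\partial_{u*v}\varphi+G(u,v)\,\varphi.\tag{4.3}$$

Here $H$ and $G$ are symmetric bilinear forms, and $*$ is a commutative bilinear product on $\mathbb R^n$. Evaluation at 0 shows that $H$ is the Hessian of $\varphi$ at 0, so $H$ is positive semidefinite.

Apply $\partial_x$ to (4.3) and expand in the basis again. The result is symmetric in $x$ and $u$, which gives

$$H(x,u*v)=H(u,x*v),\tag{4.4}$$

$$x*(u*v)+G(u,v)\,x=u*(x*v)+G(x,v)\,u.\tag{4.5}$$

*Step 2: $H$ is positive definite.* Let $N$ be the kernel of $H$, with basis $v_1,\dots,v_j$. By (4.4), $N$ is closed under $*$. For $u\in N$, equation (4.3) then shows that the functions $\varphi(tu),\partial_{v_1}\varphi(tu),\dots,\partial_{v_j}\varphi(tu)$ of $t$ solve a homogeneous linear system of differential equations. They vanish at $t=0$. Hence $\varphi(u)=0$ and $u=0$.

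Both types are invariant under linear changes of coordinates, so we may assume $H=\langle\cdot,\cdot\rangle$. By (4.4) the operators $R_v:u\mapsto u*v$ are then symmetric.

*Step 3: $G=\kappa H$ with $\kappa\ge0$.* In (4.5) take $u=v$ and $x\perp v$, and form the inner product with $v$. Both triple products contribute $\langle v*v,x*v\rangle$, so $G(x,v)|v|^2=0$. Thus every nonzero vector is an eigenvector of $G$, and $G=\kappa H$ for some $\kappa$.

For a unit vector $u$ and $b:=u*u$, convexity and (4.3) give $1+\partial_b\varphi+\kappa\varphi\ge0$. Along the ray $-tb$, $t>0$ (or any ray if $b=0$), we have $\partial_b\varphi\le0$ and $\varphi\to\infty$. Hence $\kappa\ge0$.

*Case 1: $\kappa=0$.* By (4.5) the symmetric operators $R_u$ commute. Use an orthonormal basis $e_1,\dots,e_n$ of common eigenvectors. For $i\ne j$ the vector $e_i*e_j$ is a multiple of both $e_i$ and $e_j$, so it is zero. Also $e_i*e_i=a_ie_i$ for some $a_i$. By (4.3), $\varphi(y)=\sum_i\psi_i(y_i)$ with

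$$\psi_i''=1+a_i\psi_i',\qquad\psi_i(0)=\psi_i'(0)=0.$$

So $\psi_i(t)=(e^{a_it}-1-a_it)/a_i^2$ if $a_i\ne0$, and $\psi_i(t)=t^2/2$ otherwise. This is Type I.

*Case 2: $\kappa>0$.* Consider the column vector $\Psi:=\big(\sqrt\kappa\,(\varphi+1/\kappa),\partial_1\varphi,\dots,\partial_n\varphi\big)$. By (4.3),

$$\partial_u\Psi=\Omega_u\Psi,\qquad\Omega_u:=\begin{pmatrix}0&\sqrt\kappa\,u^{\top}\\ \sqrt\kappa\,u&R_u\end{pmatrix}.$$

The matrices $\Omega_u$ are symmetric and linear in $u$. They commute, because derivatives commute and the components of $\Psi$ are linearly independent. So $\mathbb R^{n+1}$ has an orthonormal basis $b_0,\dots,b_n$ with $\Omega_ub_i=\xi_i(u)b_i$ for linear forms $\xi_i$.

Let $e_0:=(1,0,\dots,0)$. Then $\Psi(y)=\kappa^{-1/2}\exp(\Omega_y)e_0$, and the first component gives

$$\varphi(y)=\sum_{i=0}^nc_i\big(e^{\xi_i(y)}-1\big),\qquad c_i:=\langle e_0,b_i\rangle^2/\kappa\ge0.$$

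Since $H$ is definite, the forms $\xi_i$ with $c_i>0$ span the dual space. Since $\nabla\varphi(0)=0$, they satisfy $\sum c_i\xi_i=0$. There are therefore $n+1$ of them, and $\varphi$ is of Type II. □

**Corollary 4.3.** *Let $\varphi$ be a cost function on $\mathbb R^n$, $n\ge2$. Each of the following holds if and only if $\varphi$ is a positive definite quadratic form.*

1. *$\mathcal X_{par}=Conv(\mathcal X_1^*\cup\mathcal X_2^*)$ for all pairs of criteria.*
2. *Condition a) of Theorem 4.2 holds, and $\varphi$ is even or bounded by a polynomial.*

**Proof.** Positive definite quadratic forms are Type I with $k=0$. Then $T$ is linear, and both statements hold. Conversely, each statement implies that $\varphi$ is of Type I or II. Suppose it is not quadratic.

In suitable linear coordinates the first two components of $T$ are $(e^{y_1},e^{y_2})$ or $(e^{y_1},y_2)$. The image of the segment from $0$ to $(1,2,0,\dots,0)$ is then not a segment. By (4.2), statement 1 fails for the two criteria with a single facility at these points.

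Moreover, $\varphi$ grows exponentially in some direction. In Type I it is not even, since $e^t-1-t$ is not. In Type II, evenness and the linear independence of distinct exponentials would give $\xi_0+\xi_j=0$ for some $j$. But every nontrivial relation involves all $n+1\ge3$ forms. So statement 2 fails as well. □

## 5 Center Problems

We now consider center criteria $\max_m w_m\|X-Ex_m\|$ for a norm $\|\cdot\|$. With weights 0 or 1 these are the functions $g_A(X):=\max_{a\in A}\|X-a\|$, $\emptyset\ne A\subseteq Ex$. Hamacher and Nickel describe the Pareto locations of center problems for $l_\infty$. This norm plays the role here that $l_2^2$ plays for median problems.

**Theorem 5.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, $n\ge2$. The Pareto set of two center criteria with weights 0 or 1 always depends only on $Ex$ and the two optimal sets if and only if the unit ball is a parallelotope. With arbitrary nonnegative weights, no norm has this property.*

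**Proof.** If the unit ball is a parallelotope, we may assume that the norm is $l_\infty$. Let the bounding box of $A$ have center $c$ and half side lengths $\rho_j$, and put $\rho:=\max_j\rho_j$. Then $g_A(X)=\max_j(|x_j-c_j|+\rho_j)$. The optimal set is the box with center $c$ and half side lengths $\rho-\rho_j$. It determines $g_A-\rho$, which suffices for finding Pareto sets.

Conversely, assume the property for weights 0 or 1. By (2.1) the gradients of the norm span $\mathbb R^n$. Choose points $a_1,\dots,a_n$ of norm 1 at which it is differentiable with independent gradients $p_i$. For $A:=\{\pm a_1,\dots,\pm a_n\}$ we have

$$0\le g_A(X)-1-\max_i|\langle p_i,X\rangle|=o(|X|)\quad\text{as }X\to0,\tag{5.1}$$

and the inequality holds for all $X$. So $g_A$ has the optimal set $\{0\}$, as does $g_{\{0\}}=\|\cdot\|$.

Let $X\ne0$ be a point where both functions are differentiable, and let $p$ be the gradient of the norm there. The criterion $g_{\{2X\}}$ has gradient $-p$ at $X$. By Lemma 2.1, $\nabla g_A(X)$ is a nonnegative multiple of $p$.

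If $a\in A$ attains the maximum in $g_A(X)$, then $a\ne X$, and every subgradient of $\|\cdot-a\|$ at $X$ equals $\nabla g_A(X)$. So $\nabla g_A(X)$ and $p$ both have dual norm 1, and they are equal.

The Lipschitz function $g_A-\|\cdot\|$ thus has gradient zero almost everywhere, and hence equals 1. By (5.1) and homogeneity, $\|X\|=\max_i|\langle p_i,X\rangle|$. The unit ball is a parallelotope.

For the last statement only $l_\infty$ remains to be considered. The function

$$g(X):=\max\{1+\|X\|_\infty,\ 2\|X-e_1/2\|_\infty\}$$

is a weighted center criterion with facilities $\pm(1,\dots,1)$ and $e_1/2$. Its optimal set is $\{0\}$. At $X=(4,\frac{15}{4},0,\dots,0)$ it has gradient $2e_2$, while the norm has gradient $e_1$. By Lemma 2.1, $g$ and $g_{\{0\}}$ have different Pareto sets with $g_{\{2X\}}$. □

## 6 The Convex Hull as an Approximation

By Corollary 4.3, formula (1.2) fails for median problems with any norm. We finally measure what is lost by using it nevertheless.

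**Theorem 6.1.** *Let $\varphi=\|\cdot\|$ be a norm, and let $X_q^*$ be any minimizer of the median criterion $f^q$, $q=1,\dots,Q$. For every $X$ there is a point $Y\in\mathcal C:=Conv\{X_1^*,\dots,X_Q^*\}$ with $f^q(Y)\le\alpha f^q(X)$ for all $q$, where*

a) *$\alpha=\sqrt2$ for the Euclidean norm,*

b) *$\alpha=3-2/Q$ for an arbitrary norm.*

*No smaller factor is valid for $l_2$ with $n=Q=2$, or for $l_1$ with $n=Q$, respectively.*

**Proof.** We may assume $X\notin\mathcal C$.

a) Let $Y$ be the point of $\mathcal C$ nearest to $X$, and put $C:=X_q^*$. Then $\langle X-Y,C-Y\rangle\le0$, and so $|X-Y|+|Y-C|\le\sqrt2\,|X-C|$. Ptolemy's inequality gives

$$|X-C|\,|Y-Ex_m|\le|Y-C|\,|X-Ex_m|+|X-Y|\,|C-Ex_m|.$$

We sum with the weights of $f^q$ and use $f^q(C)\le f^q(X)$ to obtain

$$|X-C|\,f^q(Y)\le\big(|Y-C|+|X-Y|\big)f^q(X)\le\sqrt2\,|X-C|\,f^q(X).$$

b) Translate so that $X=0$, and put $\rho_q:=\|X_q^*\|>0$ and $\theta:=1-1/Q$. Choose $t>0$ such that the numbers $\lambda_q:=\max\{t/\rho_q-\theta,0\}$ sum to 1. Let $I$ be the set of indices with $\lambda_q>0$, and let $k=|I|$.

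Then $t\sum_I1/\rho_q=1+k\theta$, so the Cauchy-Schwarz inequality gives $\sum_I\rho_q\ge k^2t/(1+k\theta)$. Since $k\le Q$,

$$\sum_p\lambda_p\rho_p=kt-\theta\sum_{q\in I}\rho_q\le\frac{kt}{1+k\theta}\le t.$$

As $\lambda_q\rho_q\ge t-\theta\rho_q$, it follows that $\sum_{p\ne q}\lambda_p\rho_p\le\theta\rho_q$ for every $q$.

Let $Y:=\sum_p\lambda_pX_p^*$, and let $W_q$ be the total weight of $f^q$. The triangle inequality gives $W_q\rho_q\le f^q(0)+f^q(X_q^*)\le2f^q(0)$. Convexity gives $f^q(\lambda_qX_q^*)\le f^q(0)$. Hence

$$f^q(Y)\le f^q(\lambda_qX_q^*)+W_q\sum_{p\ne q}\lambda_p\rho_p\le(1+2\theta)f^q(0).$$

For the lower bounds let $n=Q$, $\varepsilon>0$ and $f^q(Y):=\|Y\|+(1+\varepsilon)\|Y-e_q\|$. The unique minimizer of $f^q$ is $e_q$, and $f^q(0)=1+\varepsilon$. Let $Y\in\mathcal C$.

For $l_2$ and $Q=2$ we have $|Y|\ge1/\sqrt2$, and $|Y-e_q|\ge1/\sqrt2$ for some $q$. For $l_1$ we have $\|Y\|=1$, and $\|Y-e_q\|=2-2y_q\ge2-2/Q$ for some $q$. Now take $X=0$ and let $\varepsilon\to0$. □

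## 7 Conclusions

For convex, translation invariant costs in dimension at least two, a continuous report that determines the Pareto locations with every second criterion needs exactly $r(Ex)-1$ numbers. Nonlinear encodings are therefore no shorter than the normalized linear one. For the Euclidean Weber problem, a generic criterion has to be revealed completely, up to scale.

The convex hull theorem of Hamacher and Nickel extends, after a change of coordinates, to the cost functions of Type I and II. For every other cost function, no rule can always recover the Pareto set from the facilities and the optimal sets. Among symmetric costs, the squared Euclidean distance is the only example up to linear maps. For norms the convex hull remains an approximation, with the sharp worst-case factors of Theorem 6.1.

We have not treated nonconvex costs, costs that vary from one facility to another, or center problems with asymmetric gauges. It would also be of interest to find the size of sufficient reports for multi-facility problems.

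## References

[Anselone and Korevaar, 1964] Anselone, P. M. and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. *Proceedings of the American Mathematical Society*, 15:747–752.

[Ballas et al., 2020] Ballas, S. A., Cooper, D., and Leitner, A. (2020). Generalized cusps in real projective manifolds: classification. *Journal of Topology*, 13. arXiv:1710.03132.

[Dynkin, 1951] Dynkin, E. B. (1951). Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Matematicheskikh Nauk*, 6(1):68–90.

[Ferguson, 1962] Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics*, 33:986–1001.

[Hamacher and Nickel, 1993] Hamacher, H. W. and Nickel, S. (1993). Multicriterial planar location problems. Preprint 243, Fachbereich Mathematik, Universität Kaiserslautern.

[Heskes, 2025] Heskes, T. (2025). Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581.

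[Kuhn, 1967] Kuhn, H. W. (1967). On a pair of dual nonlinear programs. In Abadie, J., editor, *Nonlinear Programming*. North-Holland, Amsterdam.

[Mattner, 2000] Mattner, L. (2000). Minimal sufficient statistics in location-scale parameter models. *Bernoulli*, 6:1121–1134.

[Mount and Reiter, 1974] Mount, K. and Reiter, S. (1974). The informational size of message spaces. *Journal of Economic Theory*, 8:161–192.

[Nickel et al., 2005] Nickel, S., Puerto, J., Rodríguez-Chía, A. M., and Weissler, A. (2005). Multicriteria planar ordered median problems. *Journal of Optimization Theory and Applications*, 126:657–683.

[Rockafellar, 1970] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

[Rodríguez-Chía and Puerto, 2002] Rodríguez-Chía, A. M. and Puerto, J. (2002). Geometrical description of the weakly efficient solution set for multicriteria location problems. *Annals of Operations Research*, 111:181–196.

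[Toure et al., 2018] Toure, C., Auger, A., Brockhoff, D., and Hansen, N. (2018). On bi-objective convex-quadratic problems. arXiv:1812.00289.

[Wegel et al., 2025] Wegel, T., So, G., Park, J., and Yang, F. (2025). On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152.

[Zellner, 1986] Zellner, A. (1986). Bayesian estimation and prediction using asymmetric loss functions. *Journal of the American Statistical Association*, 81:446–451.
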